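# How Much Can a Fidelity Term Gain? SNR Barriers for Total-Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TV-Hilbert model of Aujol and Gilboa allows the norm in the fidelity term to be tuned. We bound what such tuning can achieve under white Gaussian noise of fixed variance, even if the clean image is known to the designer. For a nonconstant Lipschitz image observed on $M$ pixels, every convex function of the residual leaves a mean square error of at least $cM^{-4/5}$, with probability tending to one. If there are several minimizers, the bound concerns the worst. The regularizer is $\int|Du|$, taken either over pixel images or over all of $BV$.

For pixel images the exponent is sharp. It is attained on a ramp by a convex fidelity term, and on a partly textured image by a norm. Both are tailored to the image, and neither is Hilbertian. For nonconstant $C^1$ signals in one dimension the exact barrier is $M^{-2/3}$, so no fidelity term improves the order of the Rudin-Osher-Fatemi error. An example shows that our image bound, in its general form, fails for the isotropic forward-difference discretization.

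**Keywords:** image restoration, total variation, Hilbert space, fidelity term, SNR, staircasing, lower bounds

## 1. Introduction

An image $s$ is observed on $M$ pixels as

$$f=\Pi s+n, \tag{1}$$

where $\Pi$ averages over pixels and $n$ is white Gaussian noise of variance $\sigma^2$. We study the restorations given by

$$\inf_u\ \int_\Omega|Du|+\Phi(f-\Pi u), \tag{2}$$

where the fidelity term $\Phi$ is convex.

Rudin, Osher and Fatemi (ROF) [20] used the $L^2$ norm. Later proposals include Meyer's $G$ norm [16], the $H^{-1}$ norm [19] and the $L^1$ norm [18]. Aujol and Gilboa [2] introduced the family

$$\Phi(v)=\tfrac\lambda2\|v\|_{\mathcal H}^2=\tfrac\lambda2\langle v,Kv\rangle, \tag{3}$$

in which the positive operator $K$ can be adapted to the image (see also [3]). They also bounded the gain in signal-to-noise ratio (SNR), measured in $\mathcal H$. Their upper bound [2, Theorem 4] assumes correlation and regularity properties. It depends on the unknown energy of the optimal residual, and it diverges when that energy approaches the energy of the noise.

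We ask how much ordinary $L^2$ SNR can be gained when the fidelity term itself is optimized.

The lower bounds we know do not answer this question. Minimax bounds over total-variation balls [21], which ROF matches up to logarithms [10], say nothing about a given image. The bounds of order $M^{-3/4}$ in [8, 24] concern particular piecewise constant images and the $L^2$ fidelity. The staircasing results of [17, 11] describe the shape of minimizers, and [7] gives formulas for minimizers under pixelwise convex losses. To our knowledge, no error bound at a fixed image has been proved uniformly over $K$, or over $\Phi$.

Our results are the following.

1. If the gray levels of $s$ fill an interval in the sense of Definition 1, every convex $\Phi$ has a minimizer with error at least $cM^{-4/5}$, with high probability (Theorem 1). For pixel images and polynomially conditioned $K$, the gain is at most $8\log_{10}M+C$ dB, however $\lambda$ is selected (Corollary 1).
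2. For pixel images, the exponent $4/5$ cannot be improved, even when $\Phi$ is required to be a norm (Theorem 2).
3. For nonconstant $C^1$ signals in one dimension, the best expected error over all $\Phi$ has order $M^{-2/3}$, which ROF already attains (Theorem 3).

These limits are caused by the regularizer. Linear methods reach $M^{-\beta/(\beta+1)}$ on images with $\beta$ derivatives [22], which is better than $M^{-4/5}$ when $\beta>4$.

The proofs start from a classical consequence of the coarea formula: increasing contrast changes preserve subgradients of the total variation (see [6]). We turn this into a group action on the data, and compute its Jacobian. The infinitesimal form of that computation is related to the degrees-of-freedom identities of [15, 23]. We then use a packing argument modeled on those for Gaussian small balls [12], with contrast changes in place of translations.

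Section 2 fixes notations and Section 3 studies contrast changes. Section 4 proves the SNR bounds, and Section 5 constructs the fidelity terms that attain them. Section 6 treats signals and Section 7 treats forward differences. We conclude in Section 8.

## 2. Notations

### 2.1. Images

The square $\Omega=(0,1)^2$ is divided into $M=N^2$ pixels. We identify $X=\mathbb R^M$ with the functions that are constant on pixels. The Euclidean product and norm on $X$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. Thus $|\Pi u|^2\le M\|u\|^2$, with equality on $X$.

The clean image $s\in L^2(\Omega)$ may depend on $M$, whereas $\sigma>0$ is fixed. The letters $c,C$ denote positive constants independent of $M$ and $\Phi$.

**Definition 1.** The image $s$ is *$\theta$-spread* if $\operatorname{area}\{s\in I\}\ge\theta|I|$ for every interval $I\subset[0,1]$ of length $|I|\ge M^{-3/8}$.

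**Remark.** The choice of $[0,1]$ is a normalization, since an affine change of gray levels only changes $\sigma$ and $\Phi$. After such a change, any nonconstant Lipschitz function $s$ is negative on one disc and exceeds 1 on a translate of that disc. Each of the parallel segments joining the discs meets $\{s\in I\}$ in length at least $|I|/\operatorname{Lip}(s)$. Hence $s$ is $\theta$-spread for some $\theta>0$. Since $\Pi s-s=O(M^{-1/2})$ uniformly, $\Pi s$ is $\theta/2$-spread for large $M$.

We write $\bar u=\min(1,\max(0,u))$ and

$$e(u)=\|\bar u-\bar s\|^2\le\|u-s\|^2 .$$

If $u$ takes finitely many values, $k(u)$ is the number of its distinct values in $(0,1)$.

### 2.2. Total Variation Regularization

Let $J(u)=\int_\Omega|Du|$. We use the standard properties of $BV$ from [1]. A *fidelity term* is a proper, convex, lower semicontinuous function $\Phi:X\to(-\infty,+\infty]$. It may depend on $s$, $\sigma$ and $M$, but not on $n$. This includes (3), and also the constraint $\|v\|_{\mathcal H}\le\rho$.

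We consider two versions of (2).

- In the *pixel model*, $u\in X$. Then $J(u)=N^{-1}\sum_{x\sim y}|u_x-u_y|$, summed over adjacent pairs of pixels. This is the anisotropic discrete total variation.
- In the *continuous model*, $u\in BV(\Omega)$ and $J$ is the isotropic total variation.

In either model we set

$$\operatorname{Err}_\Phi=\sup\{\|u-s\|^2: u\text{ minimizes (2)}\},$$

with $\operatorname{Err}_\Phi=+\infty$ if there is no minimizer. The supremum prevents knowledge of $s$ from being used to break ties. For (3) in the pixel model the minimizer is unique.

## 3. Contrast Changes

### 3.1. Equivariant Estimators

Let $Y$ be the space of functions that are constant on the cells of a finite partition of $\Omega$.

**Definition 2.** A Borel map $u:X\to Y$ is *equivariant* if, for every $f$ and every increasing homeomorphism $g$ of $\mathbb R$,

$$u(T_gf)=g\circ u(f),\qquad\text{where } T_gf=f+\Pi\big(g\circ u(f)-u(f)\big).$$

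Thus $T_g$ changes the contrast of the restored image and keeps the residual. We have $T_gT_h=T_{g\circ h}$, so $T_g$ is a bijection of $X$ with Borel inverse.

Let $w$ be a submodular function on the unions of cells, with $w(\emptyset)=w(\Omega)=0$. The functional $J_w(u)=\int_{\mathbb R} w(\{u>t\})\,dt$ is convex on $Y$ [13]. It equals $J$ when $w$ is the perimeter in $\Omega$.

**Lemma 1.** *If $J_w+\Phi(f-\Pi\,\cdot)$ has a unique minimizer $u(f)\in Y$ for every $f$, then $u$ satisfies the identity of Definition 2.*

**Proof:** Write $u=u(f)$. For small $h\in Y$, an ordering of the cells that sorts the values of $u+h$ also sorts those of $u$, $g\circ u$ and $g\circ u+h$. On the functions sorted by a given ordering, $J_w$ is linear. Hence

$$J_w(g\circ u+h)-J_w(g\circ u)=J_w(u+h)-J_w(u).$$

Moreover $T_gf-\Pi(g\circ u+h)=f-\Pi(u+h)$. So $g\circ u$ is a local minimizer for the data $T_gf$, and by convexity a global one. □

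**Lemma 2 (Change of variables).** *Let $u$ be equivariant, and let $g$ be a piecewise affine increasing homeomorphism. Put $\xi=T_gf-f$. For every Borel set $F\subset X$,*

$$P(f\in T_gF)=E\Big[1_F(f)\exp\Big(-\frac{\langle n,\xi\rangle}{\sigma^2}-\frac{|\xi|^2}{2\sigma^2}\Big)\prod_t g'(t)\Big], \tag{4}$$

*where $t$ runs over the distinct values of $u(f)$.*

**Proof:** Fix an ordered partition $(B_1,\dots,B_m)$ of $\Omega$ into nonempty unions of cells. Let $W=\{t_1<\dots<t_m\}\subset\mathbb R^m$ and $Lt=\sum t_i\Pi1_{B_i}$. Let $D$ be the set of $f$ such that $u(f)=\sum t_i1_{B_i}$ for some $t\in W$. The finitely many sets $D$ partition $X$, and $T_g$ preserves each of them.

Take $f\in D$ and $v=f-\Pi u(f)$. Equivariance gives

$$u(v+Lt)=\sum t_i1_{B_i}\qquad\text{for all }t\in W. \tag{5}$$

In particular $L$ is injective on the open set $W$, and hence injective.

Any other point of $D\cap(f+\operatorname{Im}L)$ has a residual of the form $v+Lz$. The open cones $W$ and $W+z$ intersect. Applying (5) to both residuals at a common point gives $z=0$.

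Consequently, a translate of $\operatorname{Im}L$ that meets $D$ meets it in exactly one cone $v+LW$. On this cone $T_g$ acts by $t\mapsto(g(t_1),\dots,g(t_m))$, with Jacobian $\prod g'(t_i)$ almost everywhere. Fubini's theorem gives (4), the exponential being the ratio of the Gaussian densities at $T_gf$ and at $f$. □

### 3.2. Reduction to the Equivariant Case

**Lemma 3.** *In either model, and for every fidelity term, there are equivariant maps $u_\nu$ with the following property. Whenever $\operatorname{Err}_\Phi<\infty$, the $L^1$ distance from $u_\nu(f)$ to the set of minimizers of (2) tends to zero.*

**Proof:** Put $\Phi_\nu=\Phi+|\cdot|^2/\nu$. We define $u_\nu$ as the minimizer of $\mathcal E_\nu=J_{w_\nu}+\Phi_\nu(f-\Pi\,\cdot)$ on a space $Y_\nu$. In the pixel model we take $Y_\nu=X$ and $w_\nu=\operatorname{Per}$, and uniqueness is clear.

*The spaces in the continuous model.* Cut $\Omega$ by the pixel grid and by the first $\nu$ lines in an enumeration of the lines through two rational points. This defines increasing spaces $Y_\nu\supset X$.

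Every $u\in BV$ is an $L^1$ limit of functions $z_\nu\in Y_\nu$ with $J(z_\nu)\to J(u)$ (compare [4]). To see this, first approximate $u$ in this sense by continuous piecewise affine functions with rational data. Then quantize their values with a small rational step. By the coarea formula, a rational offset can be chosen that increases $J$ by an arbitrarily small amount. After adding $\Pi(u-z_\nu)$, which tends to zero in $X$, we may also assume $\Pi z_\nu=\Pi u$.

*The set functions in the continuous model.* Call a union of cells nontrivial if it is neither $\emptyset$ nor $\Omega$. Consider the submodular $w$ satisfying

$$\operatorname{Per}\le w\le(1+1/\nu)\operatorname{Per}.$$

As vectors indexed by the nontrivial unions, they form a set with nonempty interior. Indeed, for small $\eta>0$, the function $\operatorname{Per}(U)+\eta\operatorname{area}(U)(1-\operatorname{area}(U))$ satisfies both bounds strictly, and it is strictly submodular on incomparable pairs.

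For each family of nontrivial unions such that $1$ and the vectors $\Pi1_U$ are linearly dependent, fix a nonzero relation $c_0+\sum c_U\Pi1_U=0$. Choose $w_\nu$ in the above set so that $\sum c_Uw_\nu(U)\ne0$ for each of these finitely many relations.

*Uniqueness.* The energy $\mathcal E_\nu$ is coercive, so it has minimizers. Two minimizers $u,u'$ satisfy $\Pi u=\Pi u'$ by strict convexity, and hence have the same value of $J_{w_\nu}$. The optimality condition gives $p\in X$ such that $\langle p,\Pi z\rangle\le J_{w_\nu}(z)$ on $Y_\nu$, with equality at $u$ and $u'$.

It follows that $\langle p,1\rangle=0$. By the layer-cake formula, $\langle p,\Pi1_U\rangle=w_\nu(U)$ for every nontrivial upper level set $U$ of $u$ or $u'$. By the choice of $w_\nu$, these vectors $\Pi1_U$ and $1$ are independent. Since $u-u'$ is a combination of $1$ and the $1_U$, and $\Pi(u-u')=0$, we get $u=u'$.

In both models, uniqueness and compactness make $u_\nu$ continuous in $f$. It is equivariant by Lemma 1.

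*Convergence.* Let $\mathcal E\le\mathcal E_\nu$ be the energy (2), and let $\mathcal S$ be its set of minimizers, which is nonempty and bounded. Take $u\in\mathcal S$ and $z_\nu$ as above ($z_\nu=u$ in the pixel model).

Suppose that $u_\nu$ stays at distance at least $\eta>0$ from $\mathcal S$ along a subsequence. Choose $y_\nu$ on the segment $[z_\nu,u_\nu]$ at distance exactly $\eta$ from $\mathcal S$. By convexity,

$$\mathcal E(y_\nu)\le\mathcal E_\nu(y_\nu)\le\mathcal E_\nu(z_\nu)\to\min\mathcal E .$$

The $y_\nu$ are bounded in $L^1$, and $\Phi$ is bounded below on bounded sets. So the $y_\nu$ are bounded in $BV$. An $L^1$ limit point is then a minimizer at distance $\eta$ from $\mathcal S$, a contradiction. □

## 4. SNR Performance Bounds

In the next two propositions $u$ is equivariant, and $e,k$ stand for $e(u(f)),k(u(f))$. The first says that an accurate restoration needs many gray levels. The second says that it cannot have too many.

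**Proposition 1 (Few levels).** *Let $s$ be $\theta$-spread. Let $r,\kappa>0$, and let $Q$ be a positive integer with $2Q\le M^{3/8}$ and $1152\,rQ^2\le\theta$. Then*

$$P(e\le r,\ k\le\kappa)\le\exp\Big(-\frac Q8+\frac{36Mr}{\theta\sigma^2}+\frac{288\,\kappa rQ^2}{\theta}\Big). \tag{6}$$

**Proof:** Let $F\subset X$ be the event in (6). Put $\delta^2=72r/\theta$, so that $2\delta Q\le1/2$. Let $\varphi_j$ be the symmetric tent function of height 1 supported on $[(j-1)/Q,j/Q]$. It is at least $1/2$ on an interval of length $1/(2Q)$, so $\|\varphi_j(s)\|^2\ge\theta/(8Q)$.

For $\epsilon\in\{-1,1\}^Q$ define

$$g_\epsilon(t)=t+\delta\sum_{j=1}^Q\epsilon_j\varphi_j(t).$$

This homeomorphism is $3/2$-Lipschitz and commutes with truncation to $[0,1]$. Hence every $f\in T_{g_\epsilon}F$ satisfies $\|\bar u(f)-g_\epsilon(\bar s)\|\le\frac32\sqrt r$.

If $f$ also lies in $T_{g_{\epsilon'}}F$, and $\epsilon,\epsilon'$ differ in $d$ places, then

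$$\frac{4\delta^2\theta d}{8Q}\le\|g_\epsilon(\bar s)-g_{\epsilon'}(\bar s)\|^2\le9r .$$

Thus $d\le Q/4$. A Hamming ball of this radius has at most $2^Q\exp(-Q/8)$ points, by Hoeffding's inequality. Therefore

$$2^{-Q}\sum_\epsilon P(T_{g_\epsilon}F)\le\exp(-Q/8). \tag{7}$$

Now apply (4) to $\epsilon$ and to $-\epsilon$. The two displacements $\xi$ are opposite, and $|\xi|^2\le M\delta^2$. The arithmetic-geometric mean inequality cancels the terms $\langle n,\xi\rangle$ and gives

$$\tfrac12\big(P(T_{g_\epsilon}F)+P(T_{g_{-\epsilon}}F)\big)\ge P(F)\exp\Big(-\frac{M\delta^2}{2\sigma^2}\Big)(1-4\delta^2Q^2)^{\kappa/2}.$$

Since $\ln(1-x)\ge-2x$ on $[0,1/4]$, this and (7) prove (6). □

**Proposition 2 (Many levels).** *For any $s$ and $0<r\le\min(1,\sigma^{-2})$,*

$$P\big(e\le r,\ k>8M\sqrt r/\sigma\big)\le3\exp(-Mr/2).$$

**Proof:** Each of the inequalities $|n|\le2\sigma\sqrt M$ and $\langle n,\Pi\bar s\rangle\le\sigma M\sqrt r$ fails with probability at most $\exp(-Mr/2)$. Let $F$ be the part of the event in the statement on which both hold. On $F$ we have $\langle n,\Pi\bar u\rangle\le3\sigma M\sqrt r$.

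Apply (4) with $g(t)=t+\tau\bar t$ and $\tau=\sigma\sqrt r\le1$. Then $\xi=\tau\Pi\bar u$, and on $F$ the Jacobian is $(1+\tau)^k\ge\exp(k\tau/2)\ge\exp(4Mr)$. Hence

$$1\ge P(F)\exp(-3Mr-Mr/2+4Mr),$$

that is, $P(F)\le\exp(-Mr/2)$. □

**Theorem 1 (Barrier for all fidelity terms).** *There are $c>0$ and $M_0$, depending only on $\theta$ and $\sigma$, with the following property. For $M\ge M_0$, every $\theta$-spread image and every fidelity term satisfy, in both the pixel and the continuous model,*

$$P\big(\operatorname{Err}_\Phi<cM^{-4/5}\big)\le4\exp(-cM^{1/5}/2). \tag{8}$$

**Proof:** Take $r=cM^{-4/5}$, $Q=\lceil M^{1/5}\rceil$ and $\kappa=8M\sqrt r/\sigma$. Both propositions apply for large $M$. The exponent in (6) is at most

$$Q\Big(-\frac18+\frac{36c}{\theta\sigma^2}+\frac{4608\,c^{3/2}}{\theta\sigma}\Big).$$

Choose $c\le1/8$ so small that this is at most $-Q/16$. Then every equivariant map satisfies $P(e\le r)\le4\exp(-cM^{1/5}/2)$.

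The functional $e$ is Lipschitz on $L^1$. So if $\operatorname{Err}_\Phi<r$, the maps of Lemma 3 satisfy $e(u_\nu(f))\le r$ for all large $\nu$. Fatou's lemma gives (8). □

By a union bound, the barrier persists when $\Phi$ is selected, using both $s$ and $n$, from a fixed list of at most $\exp(cM^{1/5}/4)$ fidelity terms. It also persists when $\lambda$ is selected from the whole half-line. For the solutions $u_\lambda$ of (2)–(3), define the optimal $L^2$ gain by

$$SNR_{opt}-SNR_0=\sup_{\lambda>0}\,10\log_{10}\frac{\sigma^2}{\|u_\lambda-s\|^2}.$$

**Corollary 1 (Bound on the optimal gain).** *Consider the pixel model, with $s$ a $\theta$-spread image and $\|s\|_\infty\le A$. Let $K$ be symmetric and positive definite, either on $X$ or on the zero-mean images (with $\Phi=+\infty$ elsewhere). Suppose its condition number is at most $M^\beta$. For large $M$, with probability at least $1-\exp(-cM^{1/5})$,*

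$$SNR_{opt}-SNR_0\le8\log_{10}M+C .$$

*The constants depend only on $\theta,\sigma,A,\beta$.*

**Proof:** Normalize $K$ so that $|v|^2\le\|v\|_{\mathcal H}^2\le M^\beta|v|^2$. Except with probability $\exp(-M/2)$, we have $|f|\le M$. Put $v_\lambda=f-u_\lambda$. Comparing $u_\lambda$ with the mean of $f$ gives

$$J(u_\lambda)\le\lambda M^{\beta+2},\qquad\|v_\lambda\|_{\mathcal H}\le M^{\beta/2+1}.$$

If $\lambda\le M^{-\beta-3}$, the Poincaré inequality puts $u_\lambda$ within $L^2$ distance $C/M$ of a constant. Its error is then bounded below by a constant, because $s$ is $\theta$-spread.

Comparing $u_\lambda$ with $f$ gives $\frac\lambda2|v_\lambda|^2\le J(v_\lambda)\le4|v_\lambda|$. So $|v_\lambda|\le8/M$ when $\lambda\ge M$.

For $\mu<\lambda$, the optimality condition shows that $u_\mu$ is the solution with weight $\lambda$ for the data $f-(1-\mu/\lambda)v_\mu$. Proximal maps are nonexpansive, so

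$$|u_\lambda-u_\mu|\le(1-\mu/\lambda)M^{\beta/2+1}.$$

Take a geometric grid of ratio $1+M^{-\beta-2}$ covering $[M^{-\beta-3},M]$. Every $u_\lambda$ with $\lambda\ge M^{-\beta-3}$ is within $16/M$ of a solution on this grid. The grid has polynomial size, so Theorem 1 and a union bound conclude the proof. □

The corollary covers the three norms $L^2$, $H^1$ and $H^{-1}$ listed in [2], with any rule for choosing $\lambda$.

## 5. Fidelity Terms That Attain the Bound

**Theorem 2 (Sharpness).** *In the pixel model, there is $C=C(\sigma)$ such that the following hold for large $N$.*

*(i) For the ramp $s_{i,j}=i/N$, some finite convex $\Phi$ satisfies $E\operatorname{Err}_\Phi\le CM^{-4/5}$.*

*(ii) For some $\frac14$-spread image with values in $[0,3]$, some norm $\Phi$ satisfies $\operatorname{Err}_\Phi\le CM^{-4/5}$ with probability at least $1/2$.*

The restored image will be a staircase with about $M^{2/5}$ steps. Fitting each step to the data would cost $M^{-3/5}$ in variance. Instead, we make each step height equal to a difference of two nearby order statistics of the noise. Such a difference fluctuates much less than a sample mean. Only about $M^{1/5}$ offsets then remain to be fitted.

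### 5.1. Setting a Step Height from the Noise

**Lemma 4.** *Let $m$ be large, let $1\le d\le\sqrt m$, and suppose $q=(m+1-d)/2$ is an integer. Let $n_1,\dots,n_m$ be independent $\mathcal N(0,\sigma^2)$ variables, with order statistics $n_{(i)}$. Over the set $\{t\le u_x\le t'\text{ for all }x\}$, the function*

$$\min_{\gamma\in\mathbb R}\sum_{x=1}^m|n_x-u_x-\gamma|+(q-\tfrac12)(t'-t) \tag{9}$$

*has a minimizer $(t,t',u)$ that is unique up to a common additive constant. Its height $t'-t$ is $\Gamma=n_{(m+1-q)}-n_{(q)}$, and*

$$\Big|E\Gamma-\frac{\sigma\sqrt{2\pi}\,d}{m+1}\Big|\le Cm^{-3/2},\qquad\operatorname{Var}\Gamma\le\frac{Cd}{m^2}. \tag{10}$$

**Proof:** Put $\alpha=t+\gamma$ and $\alpha'=t'+\gamma$. The best value of $u_x+\gamma$ is the point of $[\alpha,\alpha']$ nearest to $n_x$. It remains to minimize

$$\Big[\sum_x(\alpha-n_x)_+-(q-\tfrac12)\alpha\Big]+\Big[\sum_x(n_x-\alpha')_++(q-\tfrac12)\alpha'\Big].$$

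The slopes of the two brackets change sign strictly at $\alpha=n_{(q)}$ and $\alpha'=n_{(m+1-q)}$. This proves the first claims.

Write $n_{(i)}=\sigma G(U_{(i)})$, where $G$ is the normal quantile function and the $U_{(i)}$ are uniform order statistics. We have

$$G(y)=\sqrt{2\pi}\,(y-\tfrac12)+R(y),\qquad|R(y)|\le C|y-\tfrac12|^3(1+|G(y)|).$$

Let $i\in\{q,m+1-q\}$. Hoeffding's inequality and $d\le\sqrt m$ give $E|U_{(i)}-\frac12|^{12}\le Cm^{-6}$. At least $q\ge m/4$ of the samples have modulus at least $|n_{(i)}|$, so $En_{(i)}^4\le C$. By Cauchy-Schwarz, $ER(U_{(i)})^2\le Cm^{-3}$.

Finally, $U_{(m+1-q)}-U_{(q)}$ has the Beta$(d,m+1-d)$ law. Its mean is $d/(m+1)$ and its variance is at most $d/m^2$. This gives (10). □

### 5.2. The Ramp

**Proof of Theorem 2(i):** We use $J_0=NJ=\sum_{x\sim y}|u_x-u_y|$, the factor $N$ being absorbed in $\Phi$. Columns are indexed by $i$ and rows by $j$.

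*The layout.* Choose single columns, called *separators*, that cut the image into *blocks* of between $N^{3/5}$ and $3N^{3/5}$ columns. Let $\ell=\lceil N^{1/5}\rceil$. In each block, the first column and every $\ell$-th column after it are *spines*. Columns after the last spine of a block are attached to that spine.

The $\ell-1$ columns between consecutive spines form a *strip*. Its pixels are assigned as follows.

- In the rows $j\equiv2\pmod3$ with $j<N$, the pixels at odd distance from the left spine are *sensors*.
- The rows $j\equiv0\pmod3$ are attached to the right spine.
- All other pixels are attached to the left spine.

A spine together with its attached pixels is a *piece*. Pieces are connected. Each sensor is adjacent to both pieces of its strip and to nothing else. Each strip contains $m=\lfloor\ell/2\rfloor\lfloor N/3\rfloor\asymp N^{6/5}$ sensors.

The ramp rises by $a=\ell/N\asymp N^{-4/5}$ across a strip. Let $d$ be an integer of the parity of $m+1$ nearest to $a(m+1)/(\sigma\sqrt{2\pi})$. Then $d\asymp N^{2/5}$, so Lemma 4 applies, and $|E\Gamma-a|\le C/m$.

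*The fidelity term.* Let $\mathcal C$ be the cone of images such that:

- the image is constant on each piece and on each separator;
- each sensor value is at least that of its left piece and at most that of its right piece;
- each separator is at least as high as the adjacent pieces.

Take $u^\circ\in\mathcal C$ for which all these inequalities are strict. Define $p_0\in X$ by

$$\langle p_0,u\rangle=\sum_{x\sim y}\operatorname{sign}(u^\circ_x-u^\circ_y)(u_x-u_y),\qquad\operatorname{sign}0=0 .$$

The polyhedral function $D=J_0-\langle p_0,\cdot\rangle$ is nonnegative and vanishes exactly on $\mathcal C$. Next define

$$\langle p_1,u\rangle=(q-\tfrac12)\sum_{\text{strips}}(u_{y'}-u_y),\qquad\Psi(v)=\sum_{\text{strips}}\ \min_\gamma\sum_{\text{sensors }x}|v_x-s_x-\gamma|,$$

where $y,y'$ are the first pixels of the left and right spines of the strip.

For $\varepsilon>0$, put $p=p_0-\varepsilon p_1$ and $\Phi_0(v)=\langle p,v\rangle+\varepsilon\Psi(v)$. Then

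$$J_0(u)+\Phi_0(f-u)=\langle p,f\rangle+D(u)+\varepsilon\big[\langle p_1,u\rangle+\Psi(f-u)\big]. \tag{11}$$

Hoffman's error bound for linear inequalities [9] gives $D(u)\ge c_N\operatorname{dist}(u,\mathcal C)$ with $c_N>0$. The bracket in (11) is Lipschitz in $u$, uniformly in $f$. So for small $\varepsilon$, chosen independently of $f$, the minimizers of (11) are exactly the minimizers of the bracket over $\mathcal C$. We also require $\varepsilon|p_1|\le1$. Call this set of minimizers $\mathcal S(f)$.

On $\mathcal C$ the bracket is a sum of terms (9), one for each strip. The strips of a block form a chain, so these terms can be minimized simultaneously. Thus $\mathcal S(f)$ prescribes $u$ on each block up to an additive constant, and the step heights are independent copies of $\Gamma$.

In particular, $\mathcal S(f)$ is a closed convex subset of a translate of the space $V$ of images that are constant on each block and on each separator. We have $\dim V\le CN^{2/5}$.

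*The error.* Let $z\in\mathcal S(f)$ agree with $s$ on the first spine of each block, and take on each separator the larger of the two adjacent values. A block contains at most $L=3N^{2/5}$ strips. So on every spine,

$$E(z_x-s_x)^2\le L\operatorname{Var}\Gamma+L^2(E\Gamma-a)^2\le C\,\frac{Ld+L^2}{m^2}\le CN^{-8/5}.$$

At any other pixel, the value of $z$ lies between its values on spines at most $\ell+1$ columns away. The same bound therefore holds at every pixel, and

$$E|z-s|^2\le CN^{2/5}. \tag{12}$$

Let $\hat u$ be the point of $\mathcal S(f)$ nearest to $f$, and let $n_V$ be the orthogonal projection of $n$ on $V$. We have $|\hat u-z|^2\le\langle f-z,\hat u-z\rangle$ and $\hat u-z\in V$. Hence

$$|\hat u-s|\le|n_V|+2|z-s|. \tag{13}$$

With (12), this gives $E\|\hat u-s\|^2\le CN^{-8/5}=CM^{-4/5}$.

Finally take $\Phi=\Phi_0+\eta|\cdot|$. Minimizers exist. Each minimizer $u$ satisfies $|f-u|\le|f-\hat u|$, and its energy (11) is within $\eta|f-\hat u|$ of the minimum. So for each $f$, all minimizers converge to $\hat u$ as $\eta\to0$. By dominated convergence, a small deterministic $\eta$ has the required property. □

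### 5.3. A Norm

**Proof of Theorem 2(ii):** Build the same layout on the first $N'=\lfloor N/2\rfloor$ columns, for the ramp $i/N'$, with $a=\ell/N'$. On these columns let $s$ equal the ramp, except that each sensor receives the value of its left spine. This changes the ramp by at most $a=O(M^{-2/5})$, so $s$ is $\frac14$-spread for large $N$. Since $s$ is now constant on the sensors of each strip, $\Psi$ is a seminorm.

Divide the remaining columns into two connected combs. The comb $Z$ consists of column $N'+1$ and the odd rows of columns $N'+2,\dots,N-1$. The comb $Z'$ is the rest. Put $s=3$ on $Z$ and $s=0$ on $Z'$. Treat $Z$ as a separator, and $Z'$ as a block with a single piece.

Define $p$ and $\mathcal S(f)$ as before, and use the seminorm

$$\Phi_1(v)=|\langle p,v\rangle|+\varepsilon\Psi(v).$$

We have $\Phi_1\ge\Phi_0$, with equality exactly when $\langle p,v\rangle\ge0$. So the set of minimizers for $\Phi_1$ is

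$$\mathcal S_1(f)=\mathcal S(f)\cap\{u:\langle p,f-u\rangle\ge0\},$$

provided this set is nonempty.

Define $z$ as before on the first $N'$ columns, and put $z=s$ on the combs. The bound (12) still holds. Let

$$z'=z-b\,1_Z,\qquad b=\frac{|\langle p,f-z\rangle|}{\langle p,1_Z\rangle}.$$

The denominator is the number of edges leaving $Z$, which is at least $cN^2$. Also $|p|\le4N+1$. Hence $Eb^2\le CN^{-8/5}$, and $z'$ satisfies (12) as well.

With probability tending to one, $b\le1$ and $z\le2$ on column $N'$. In that case $z'\in\mathcal S_1(f)$, and (13) holds with $z'$ for the point $\hat u$ of $\mathcal S_1(f)$ nearest to $f$. By Markov's inequality, $\|\hat u-s\|^2\le CM^{-4/5}$ with probability at least $3/4$. The norm $\Phi=\Phi_1+\eta|\cdot|$, with $\eta$ small enough, proves the claim. □

## 6. One-Dimensional Signals

The construction above places many sensors between the same two pieces. This is impossible on a line, and the barrier changes. Let $\Omega=(0,1)$ be divided into $M$ pixels, and consider the pixel model with $J(u)=\sum|u_{i+1}-u_i|$. Lemma 2 and Proposition 1 do not depend on the dimension.

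**Theorem 3 (Optimality of ROF for signals).** *Let $s=\Pi s_0$, where $s_0\in C^1[0,1]$ is nonconstant. There are $c,C>0$, depending on $s_0$ and $\sigma$, such that for large $M$*

$$cM^{-2/3}\le\inf_\Phi E\operatorname{Err}_\Phi\le CM^{-2/3}.$$

*The infimum is over all fidelity terms, and the upper bound is attained by the $L^2$ fidelity.*

**Proof:** Mammen and van de Geer [14] proved that suitably weighted ROF has mean square error $O_P(M^{-2/3})$ for signals of uniformly bounded variation. The ROF solution is 1-Lipschitz in $f$, so Gaussian concentration gives the same order in expectation.

For the lower bound, suppose $E\operatorname{Err}_\Phi<\infty$. The minimizers for $\Phi+|\cdot|^2/\nu$ converge to the minimizer for $\Phi$ nearest to $f$, and they are no farther from $f$. By dominated convergence, it suffices to treat strongly convex $\Phi$. Let $u=u(f)$ be the unique minimizer.

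*Reduction to a monotone estimator.* After an affine change of gray levels, $s_0$ increases from $-1$ to $2$ on some interval. Let $I$ be the set of pixels contained in that interval. Let $\tilde s$ be $s|_I$, and let $\tilde u$ be the Euclidean projection of $u|_I$ on the nondecreasing sequences. Extend both outside $I$ by their end values. Then $\tilde s$ is $\theta$-spread for some fixed $\theta$, and its increments are at most $C/M$.

We claim that $\tilde u$ is an equivariant function of $\tilde f=\tilde s+n$, which is a fixed translate of $f$. Among nondecreasing sequences, the projection is characterized by the partial sums of $u-\tilde u$ over $I$. These sums are nonnegative, and they vanish at the end of $I$ and at each jump of $\tilde u$. At such a jump it follows that

$$u_{i+1}-u_i\ge\tilde u_{i+1}-\tilde u_i>0 .$$

Put $h=g\circ\tilde u-\tilde u$. By this inequality, the increments of $u+h$ have the same signs as those of $u$, zeros included. The local argument of Lemma 1 then gives $u(f+h)=u+h$. The partial-sum characterization shows that the projection of $u+h$ is $g\circ\tilde u$. This proves the claim.

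Let $y,z$ be the truncations of $\tilde u,\tilde s$ to $[0,1]$, and put $R=E\|y-z\|^2$. Projection and truncation do not increase the error on $I$. Also, $z=0$ on an initial part of $I$ whose length is bounded below. By monotonicity of $y$, the error on that part controls the error to the left of $I$. The same holds on the right. Thus

$$R\le CE\|u-s\|^2,$$

and it suffices to show $R\ge cM^{-2/3}$. We may assume $R\le M^{-2/3}$.

*The number of levels.* Apply (4) to $\tilde u$, with $F=X$ and $g(t)=t+\tau\bar t$. Jensen's inequality, followed by $\tau\to0$, gives

$$\sigma^2Ek(\tilde u)\le E\langle n,y\rangle .$$

Divide the pixels into $Q=\lceil M^{1/3}\rceil$ intervals of between $M/(2Q)$ and $2M/Q$ pixels. Let $B$ denote averaging over these intervals. Then

$$E\langle Bn,y\rangle=E\langle Bn,y-z\rangle\le\sigma\sqrt{QMR}\le CM^{1/3}.$$

On the $b$-th interval, let $\omega_b$ be the oscillation of $y$, and let $\zeta_b$ be the largest modulus of a partial sum of $n-Bn$. Since $y$ is monotone, summation by parts gives $\langle n-Bn,y\rangle\le\sum\zeta_b\omega_b$. Doob's inequality gives $E\sum\zeta_b^2\le CM$.

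By monotonicity again, $\omega_b$ is at most the difference between the means of $y$ on the two neighboring intervals, where we use the values 0 and 1 beyond the ends. Comparing with the means of $z$, we obtain

$$E\sum\omega_b^2\le C(1/Q+QR)\le CM^{-1/3}.$$

Cauchy-Schwarz now yields $Ek(\tilde u)\le C_1M^{1/3}$.

*Conclusion.* Take $\kappa=4C_1M^{1/3}$, so that $P(k>\kappa)\le1/4$. Apply Proposition 1 with $Q$ as above and $r=cM^{-2/3}$. For small $c$ it gives $P(e\le r,\ k\le\kappa)\le\exp(-Q/16)$. Hence $R\ge r/2$ for large $M$. □

## 7. The Forward-Difference Discretization

The algorithms of [2] use $J_d(u)=\sum_{i,j}|(\nabla u)_{i,j}|$. Here $(\nabla u)_{i,j}=(u_{i+1,j}-u_{i,j},\,u_{i,j+1}-u_{i,j})$, and differences that leave the grid are set to zero. This functional does not satisfy the coarea formula, and Theorem 1 does not extend to it.

**Proposition 3.** *For large $N$, there are a $\frac1{16}$-spread image with values in $[0,2]$ and a positive definite $K$ such that the minimizer of $J_d(u)+\frac12\|f-u\|_{\mathcal H}^2$ satisfies $E\|u-s\|^2\le C/M$.*

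**Proof:** Put $s_{i,j}=0$ if $i+j\le N$, and $s_{N,j}=1$. At the other pixels, put $s_{i,j}=(i+j-N)/j$ for even $i$ and $s_{i,j}=2$ for odd $i$. The rows $j\ge N/2$ show that $s$ is $\frac1{16}$-spread and that $J_d(s)\ge cM$. At every pixel, $\nabla s$ is either zero or has a nonzero first component.

Let $\zeta=\nabla s/|\nabla s|$ pixelwise, with $\zeta=0$ where $\nabla s=0$. Put $p=\nabla^*\zeta$, so that $|p|^2\le8M$. We have $\langle p,u\rangle\le J_d(u)$, and equality forces $\nabla u$ to be a nonnegative multiple of $\nabla s$ at each pixel.

Suppose equality holds. On row 1, $u$ is constant for $i<N$. So there are $a,b$ such that $h=u-a-bs$ vanishes on row 1. If $h$ vanishes on row $j$, the first component of $\nabla h$ vanishes there. Since $\nabla h$ is a pixelwise multiple of $\nabla s$, the second component vanishes too, and $h$ vanishes on row $j+1$. Hence $u=a+bs$.

It follows that the minimizers of $J_d(u)+\frac12\langle p,f-u\rangle^2$ are the images $a+bs$, where $a$ is arbitrary and $bJ_d(s)$ is the soft thresholding of $\langle p,f\rangle$ at level 1. Therefore

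$$|b-1|\le\frac{|\langle p,n\rangle|+1}{J_d(s)},\qquad E(b-1)^2\le\frac CM .$$

The minimizer nearest to $f$ differs from $s$ by $(b-1)(s-\operatorname{mean}s)+\operatorname{mean}n$. Its expected error is at most $C/M$. As in Section 5.2, dominated convergence shows that $K=pp^T+\eta\,\mathrm{Id}$ works for small $\eta>0$. □

## 8. Discussion and Conclusion

When the regularizer is $\int|Du|$, no convex function of the residual can suppress all fluctuations in the contrast of the restored image. For images whose gray levels fill an interval, this limits the $L^2$ gain to 8 dB for each tenfold increase in the number of pixels. In the pixel model the constant 8 is sharp. For nonconstant $C^1$ signals the sharp constant, for the expected error, is $20/3$. In that case, passing from ROF to any TV-Hilbert model gains only a bounded number of decibels.

The constructions of Sections 5 and 7 use the clean image. They determine the reach of the lower bound and are not proposed as practical denoisers.

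We have not determined the best exponent within the Hilbert family in two dimensions. Theorem 1 shows that it is at most $4/5$, but the fidelity terms of Theorem 2 rely on order statistics, and we do not know a quadratic substitute for them. Sharpness in the continuous model also remains open.
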